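# A Short Analysis of Streaming Monotone k-Submodular Maximization with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Ene and Nguyen (2022) gave a one-pass threshold algorithm for maximizing a monotone $k$-submodular function with a separate budget for each of the $k$ parts. They proved an approximation guarantee of $1/(2(1+B(2^{1/B}-1)))$, where $B$ is the smallest budget. We give a short, self-contained proof of their theorem, for the same algorithm and parameters and for arbitrary budgets. The proof compares both the output and the optimum with one number, the budget-weighted sum of the final thresholds, and each comparison is a telescoping sum. It uses no linear program and never solves the threshold recurrence. We also obtain their theorem for partition matroids, and we show that the $k$-submodular guarantee is tight for this algorithm for every $B$.

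## 1. Introduction

This paper revisits monotone $k$-submodular maximization under size constraints. Each element of a ground set $V$ may receive one of $k$ labels, label $i$ may be used at most $B_i$ times, and the value of a labeling is given by a monotone function with diminishing returns. The labels may stand for products in influence maximization or for sensor types in sensor placement (Ohsaka & Yoshida, 2015). They may also stand for advertisers in ad allocation (Feldman et al., 2009), where each element must be handled when it arrives.

Ene and Nguyen (2022) designed a streaming algorithm that keeps one queue and one threshold for each label. Its guarantee rises from $1/4$ to about $0.2953$ as the smallest budget grows. Their analysis constructs a feasible solution to the dual of an exponentially large linear program. It then unrolls the threshold recurrence, expands the bounds on the output and on the optimum in the dual variables, and compares the two expansions coefficient by coefficient.

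We replace this analysis by two inequalities. Let $\mathbf S$ be the output, $\mathbf S^*$ an optimal solution, $D$ the growth parameter of the algorithm, and $\phi_1,\dots,\phi_k$ the final thresholds. For $\Phi=\sum_i B_i\phi_i$, we show that
$$\Phi\le 2D\,f(\mathbf S)\qquad\text{and}\qquad f(\mathbf S^*)\le\Big(1+\frac1D\Big)\Phi .$$
Together they give the theorem. The first inequality needs only the threshold updates made by the elements that survive to the end. The second follows by tracking how much the unseen part of the optimum would add to the current solution.

The closest later work is by Spaeh, Ene and Nguyen (2023), who improve the limiting guarantee to about $0.3178$ with a different algorithm. Their algorithm ranks the stored elements by gain, evicts the lowest, and recomputes the threshold as a rank-weighted sum. Their local analysis is the simplest earlier route that we know to the ratio above, but it concerns this other algorithm. It needs a sequence of intermediate solutions built from all accepted elements, a primal and a dual potential for each label, and a lemma bounding the change in the rank-weighted sum. Table 1 compares the three proofs. We do not reprove the improved constant for $k$-submodular functions.

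*Table 1. The main steps of the three analyses.*

| Reference | Algorithm | Bounding the optimum | Paying for evicted elements |
|---|---|---|---|
| (Ene & Nguyen, 2022) | Algorithm 1 | LP duality, with feasibility checked by a three-case exchange argument | Unrolled recurrence, exchanged double sums, three families of coefficients |
| (Spaeh et al., 2023) | Rank-weighted thresholds | Exchange argument over all accepted elements | Two potentials and a bound on the change in a rank-weighted sum |
| **This paper** | Algorithm 1 | One chain of inequalities, without cases | One geometric series over the surviving elements |

**Other related work:** For monotone submodular functions under a matroid constraint, Chakrabarti and Kale (2015) gave a one-pass $1/4$-approximation. Chan et al. (2016) reached $0.3178$ in the online model with free disposal, deterministically for uniform matroids as the rank grows and with randomization for partition matroids. Feldman et al. (2022) obtained this constant for general matroids in the streaming model. Hajiaghayi et al. (2026) show that it cannot be improved in one pass with memory nearly linear in the rank. Our proofs rely on none of these results.

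## 2. Preliminaries

### 2.1. Notation and Definitions

Let $n=|V|$ and $[k]=\{1,\dots,k\}$. A **labeling** is a set $\mathbf X\subseteq V\times[k]$ in which each element of $V$ occurs at most once. We identify it with the tuple of disjoint sets $X_i=\{e:(e,i)\in\mathbf X\}$. For labelings $\mathbf X$ and $\mathbf Y$, let $\mathbf X\sqcup\mathbf Y$ be obtained from $\mathbf X\cup\mathbf Y$ by deleting both pairs of every element that has two labels.

A function $f$ on labelings is **monotone** if $f(\mathbf X)\le f(\mathbf Y)$ whenever $\mathbf X\subseteq\mathbf Y$. It is **$k$-submodular** if, for all labelings $\mathbf X$ and $\mathbf Y$,
$$f(\mathbf X)+f(\mathbf Y)\ge f(\mathbf X\cap\mathbf Y)+f(\mathbf X\sqcup\mathbf Y).$$

We write $f(\mathbf A\mid\mathbf X)=f(\mathbf A\cup\mathbf X)-f(\mathbf X)$ and $\Delta_{e,i}f(\mathbf X)=f(\{(e,i)\}\mid\mathbf X)$. Suppose that $\mathbf X\subseteq\mathbf Y$, that $\mathbf A\cap\mathbf Y=\emptyset$, and that $\mathbf A\cup\mathbf Y$ is a labeling. Applying the definition to $\mathbf A\cup\mathbf X$ and $\mathbf Y$ gives
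$$f(\mathbf A\mid\mathbf Y)\le f(\mathbf A\mid\mathbf X).\tag{1}$$
We use $k$-submodularity only through (1).

### 2.2. Problem Definition

The input consists of positive integer budgets $B_1,\dots,B_k$ and a value oracle for a non-negative, monotone, $k$-submodular function $f$. A labeling $\mathbf X$ is feasible if $|X_i|\le B_i$ for all $i$, and $\mathbf S^*$ denotes a feasible labeling of maximum value. The elements arrive in an adversarial order $e_1,\dots,e_n$.

We may take $f(\emptyset)=0$. Subtracting $f(\emptyset)\ge0$ changes no marginal gain, and a guarantee for the shifted function implies the same guarantee for $f$.

## 3. Monotone k-Submodular Maximization

### 3.1. Algorithm

Algorithm 1 is the algorithm of Ene and Nguyen. It finds the label for which the arriving element's gain minus the threshold is largest, and it accepts the element if this difference is non-negative. It holds a single feasible solution throughout, so it is also an online algorithm with free disposal.

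> **Algorithm 1** (Ene & Nguyen, 2022). Parameters: $C,D>0$.
>
> Start with an empty queue $S_i$ and a threshold $\phi_i=0$ for each $i\in[k]$. For $t=1,\dots,n$:
>
> 1. Choose $i\in[k]$ maximizing $\gamma=\Delta_{e_t,i}f(\mathbf S)-\phi_i$, breaking ties arbitrarily.
> 2. If $\gamma<0$, reject $e_t$ and go to the next element.
> 3. Set $\phi_i\leftarrow\big(1+\frac D{B_i}\big)\phi_i+\frac C{B_i}\gamma$.
> 4. If $|S_i|=B_i$, evict the oldest element of $S_i$.
> 5. Append $e_t$ to $S_i$.
>
> At the end of the stream, return $\mathbf S=(S_1,\dots,S_k)$.

**Theorem 3.1** (Ene & Nguyen, 2022). *Let $B=\min_iB_i$, $D=B(2^{1/B}-1)$ and $C=2D$. Then the output of Algorithm 1 satisfies*
$$f(\mathbf S)\ge\frac{f(\mathbf S^*)}{2\left(1+B(2^{1/B}-1)\right)}.$$
*This guarantee equals $1/4$ at $B=1$, increases with $B$, and tends to $1/(2(1+\ln2))\approx0.2953$. The algorithm needs $O(\sum_iB_i)$ space, $O(kn)$ function evaluations, and $O(n)$ additional time.*

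Several ingredients of our proof come from earlier work. Inequalities (4) and (5) below are established in both (Ene & Nguyen, 2022) and (Spaeh et al., 2023). Our derivation of (5) condenses their exchange argument, which descends from (Ward & Živný, 2016; Ohsaka & Yoshida, 2015). It does so by tracking a residual value, in the manner of the analysis of greedy allocation by Lehmann et al. (2006). The idea that geometric growth leaves a fixed share of the gain on the most recent elements is used by Chan et al. (2016).

Identity (3) also occurs in (Ene & Nguyen, 2022), in the proof of their Lemma 3.4, where it serves to eliminate the thresholds. We use it in the opposite direction, to eliminate everything except the final thresholds, and we bound those directly in Lemma 3.2. This is the step that removes the coefficient calculations.

### 3.2. Space and Time Analysis

The queues hold at most $\sum_iB_i$ elements, and there are $k\le\sum_iB_i$ thresholds. Step 1 makes $k+1$ evaluations and keeps a running maximum. As is implicit in the original statement, the constant work of processing an oracle answer is counted with that evaluation. The remaining steps update at most one threshold and perform at most two queue operations, which takes $O(1)$ time per element.

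### 3.3. Analysis of the Approximation Guarantee

Throughout this section, $C=2D$. We write $\mathbf S^{(t)}$ and $\phi_i^{(t)}$ for the state after $t$ iterations, and $\mathbf S$ and $\phi_i$ for the final state. If $e_t$ is accepted with label $i$, let
$$w_t=\Delta_{e_t,i}f(\mathbf S^{(t-1)}),\qquad \gamma_t=w_t-\phi_i^{(t-1)}\ge0.$$
If $e_t$ is rejected, let $w_t=\gamma_t=0$.

By Step 3, the thresholds are non-negative and never decrease. When $e_t$ is accepted with label $i$, we have $\phi_i^{(t)}\ge(1+D/B_i)\phi_i^{(t-1)}$ and
$$\phi_i^{(t)}-\phi_i^{(t-1)}=\frac D{B_i}(w_t+\gamma_t)=\frac D{B_i}\big(2w_t-\phi_i^{(t-1)}\big).\tag{2}$$
Multiplying by $B_i$ and summing over all acceptances gives
$$\Phi:=\sum_{i=1}^kB_i\phi_i=D\sum_{t=1}^n(w_t+\gamma_t).\tag{3}$$

We first compare $\Phi$ with the output.

**Lemma 3.2.** *If $(1+D/B_i)^{B_i}\ge2$ for all $i$, then $\Phi\le2D\,f(\mathbf S)$.*

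*Proof.* Let $W_i=\sum_{t:\,e_t\in S_i}w_t$. Build $\mathbf S$ by inserting its pairs in order of arrival. The pairs inserted before $e_t$ all belong to $\mathbf S^{(t-1)}$, so by (1) the insertion of $e_t$ gains at least $w_t$. Hence
$$f(\mathbf S)\ge\sum_iW_i.\tag{4}$$

Fix $i$, and put $\delta=D/B_i$ and $m=|S_i|$. The elements of $S_i$ made the last $m$ updates to threshold $i$. Say these updates took it through the values $p_0,p_1,\dots,p_m=\phi_i$, so that $p_j\ge(1+\delta)^jp_0$. Summing (2) over these updates gives
$$\phi_i=2\delta W_i+p_0-\delta\sum_{j=0}^{m-1}p_j\le2\delta W_i+\big(2-(1+\delta)^m\big)p_0 .$$
The last term is at most zero. If $m=B_i$, this follows from the hypothesis. If $m<B_i$, then queue $i$ never evicted an element, so $p_0=0$. Thus $B_i\phi_i\le2DW_i$. Summing over $i$ and applying (4) proves the lemma. $\square$

Next we compare $\Phi$ with the optimum.

**Lemma 3.3.** *We have $f(\mathbf S^*)\le(1+1/D)\,\Phi$.*

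*Proof.* Let $\mathbf O^{(t)}=\{(e_s,j)\in\mathbf S^*:s>t\}$ and $R_t=f(\mathbf O^{(t)}\mid\mathbf S^{(t)})$. Then $R_0=f(\mathbf S^*)$ and $R_n=0$.

Fix $t\ge1$, and write $\mathbf P=\mathbf S^{(t-1)}$, $\mathbf o=\mathbf O^{(t-1)}\setminus\mathbf O^{(t)}$ and $\mathbf a=\mathbf S^{(t)}\setminus\mathbf P$. Each of $\mathbf o$ and $\mathbf a$ is empty or labels only $e_t$. The set $\mathbf P$ labels only earlier elements and $\mathbf O^{(t)}$ only later ones, so every union below is a labeling. We have
$$\begin{aligned}
R_{t-1}&=f(\mathbf o\mid\mathbf P\cup\mathbf O^{(t)})+f(\mathbf O^{(t)}\mid\mathbf P)\\
&\le f(\mathbf o\mid\mathbf P)+f(\mathbf a\cup\mathbf O^{(t)}\mid\mathbf P)&&\text{by (1) and monotonicity}\\
&=f(\mathbf o\mid\mathbf P)+w_t+f(\mathbf O^{(t)}\mid\mathbf P\cup\mathbf a)&&\text{since }f(\mathbf a\mid\mathbf P)=w_t\\
&\le f(\mathbf o\mid\mathbf P)+w_t+R_t&&\text{by (1), since }\mathbf S^{(t)}\subseteq\mathbf P\cup\mathbf a.
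\end{aligned}$$
Summing over $t$ gives
$$f(\mathbf S^*)\le\sum_tw_t+\sum_{(e_t,j)\in\mathbf S^*}\Delta_{e_t,j}f(\mathbf S^{(t-1)}).$$
Whether or not $e_t$ is accepted, Steps 1 and 2 ensure that $\Delta_{e_t,j}f(\mathbf S^{(t-1)})\le\gamma_t+\phi_j^{(t-1)}\le\gamma_t+\phi_j$ for every $j$. Since $\mathbf S^*$ uses each element at most once and label $j$ at most $B_j$ times,
$$f(\mathbf S^*)\le\sum_t(w_t+\gamma_t)+\sum_jB_j\phi_j.\tag{5}$$
By (3), the right side equals $\Phi/D+\Phi$. $\square$

It remains to substitute the value of $D$.

*Proof of Theorem 3.1.* The quantity $h(x)=x(2^{1/x}-1)$ is the slope of the chord of the strictly convex function $y\mapsto2^y$ over $[0,1/x]$. It therefore decreases strictly from $h(1)=1$ to the limit $\ln2$ as $x\to\infty$. In particular $D=h(B)\ge h(B_i)$, which says that $(1+D/B_i)^{B_i}\ge2$. The two lemmas now give
$$f(\mathbf S^*)\le\Big(1+\frac1D\Big)\Phi\le2(1+D)\,f(\mathbf S).$$
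The dependence of the guarantee on $B$ follows from that of $h$, and the resource bounds were shown in Section 3.2. $\square$

This completes the proof of the main theorem. The next two sections are supplements to it.

## 4. Monotone Submodular Maximization with a Partition Matroid Constraint

Now let $f:2^V\to\mathbb R_+$ be monotone and submodular with $f(\emptyset)=0$, and let $P_1,\dots,P_k$ partition $V$. A set is feasible if it has at most $B_i$ elements in each $P_i$, and $S^*$ is an optimal feasible set. The second algorithm of Ene and Nguyen differs from Algorithm 1 only in Step 1. It takes the index $i$ with $e_t\in P_i$ and sets $\gamma=f(\{e_t\}\mid S)-\phi_i$, where $S=\bigcup_jS_j$.

**Theorem 4.1** (Ene & Nguyen, 2022). *For $C=D>0$ and $B=\min_iB_i$, the output of this algorithm satisfies*
$$f(S)\ge\frac{1-(1+D/B)^{-B}}{1+D}\,f(S^*).$$
*The algorithm needs $O(\sum_iB_i)$ space, $O(n)$ evaluations, and $O(n)$ additional time.*

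*Proof.* The resource bounds follow as in Section 3.2, with two evaluations per element. We keep the notation of Section 3.3. An acceptance now raises threshold $i$ by $Dw_t/B_i$, so $\Phi=D\sum_tw_t$.

For the output, we have $DW_i=B_i(\phi_i-p_0)$. As before, either $p_0=0$ or $m=B_i$. Since $(1+D/x)^x$ increases with $x$, in both cases $p_0\le(1+D/B)^{-B}\phi_i$. Inequality (4) holds with the same proof, so
$$D\,f(S)\ge\big(1-(1+D/B)^{-B}\big)\Phi.$$

For the optimum, we argue as in the original paper. Let $X$ be the set of all accepted elements, and build $X\cup S^*$ in order of arrival. The elements inserted before $e_t$ include $S^{(t-1)}$. Hence $e_t$ gains at most $w_t$ if it was accepted, and at most the final threshold of its part if it was rejected. Thus
$$f(S^*)\le f(X\cup S^*)\le\sum_tw_t+\Phi=\Big(1+\frac1D\Big)\Phi.$$
The two displays give the theorem. $\square$

## 5. Tightness of the Approximation Guarantee

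No analysis of Algorithm 1 with the parameters of Theorem 3.1 can give a better guarantee in terms of $B$.

**Proposition 5.1.** *For every integer $B\ge1$, there are instances with $k=2$ and smallest budget $B$ on which $f(\mathbf S)/f(\mathbf S^*)$ is arbitrarily close to the guarantee of Theorem 3.1.*

*Proof.* Let $B_1=B$ and $B_2=N\ge B$, and put $\delta=D/B$ and $q=1+\delta=2^{1/B}$. Each pair $(e,i)$ covers at most one weighted item, and $f$ is the total weight covered. Coverage is monotone and submodular on all sets of pairs, and $\mathbf X\sqcup\mathbf Y\subseteq\mathbf X\cup\mathbf Y$, so $f$ is monotone and $2$-submodular. The stream is as follows, and pairs that are not mentioned cover nothing.

1. An element $z$ covers a new item of weight $1$ under label 2. It is accepted with label 2, and threshold 2 becomes positive.
2. An element $a_0$ covers a new item of weight $1/(2\delta)$ under label 1. It is accepted with label 1, and threshold 1 becomes $1$.
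3. For $j=1,\dots,N$, an element $a_j$ covers a new item of weight $q^{j-1}$ under label 1. It is accepted with label 1 and $\gamma=0$, and threshold 1 becomes $q^j$. It is followed at once by an element $b_j$ that covers the same item under label 2. This element has no gain and is rejected.
4. Finally, $B$ elements each cover a new item of weight $q^N-1$ under label 1. All are rejected.

The output consists of $z$ and $a_{N-B+1},\dots,a_N$, so
$$f(\mathbf S)=1+\frac{q^N-q^{N-B}}{\delta}=1+\frac{q^N}{2\delta}.$$
Giving label 2 to $b_1,\dots,b_N$ and label 1 to the last $B$ elements is feasible, so
$$f(\mathbf S^*)\ge\Big(\frac1\delta+B\Big)(q^N-1)=\frac{(1+D)(q^N-1)}{\delta}.$$
The resulting upper bound on the ratio tends to $1/(2(1+D))$ as $N\to\infty$. $\square$

## References

Chakrabarti, A. and Kale, S. Submodular maximization meets streaming: Matchings, matroids, and more. *Mathematical Programming*, 154(1):225–247, 2015.

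Chan, T.-H. H., Huang, Z., Jiang, S. H.-C., Kang, N., and Tang, Z. G. Online submodular maximization with free disposal: Randomization beats 1/4 for partition matroids. arXiv:1610.07770, 2016.

Ene, A. and Nguyen, H. L. Streaming algorithm for monotone k-submodular maximization with cardinality constraints. In *International Conference on Machine Learning (ICML)*, PMLR 162, pp. 5944–5967, 2022.

Feldman, J., Korula, N., Mirrokni, V. S., Muthukrishnan, S., and Pál, M. Online ad assignment with free disposal. In *WINE*, LNCS 5929, pp. 374–385, 2009.

Feldman, M., Liu, P., Norouzi-Fard, A., Svensson, O., and Zenklusen, R. Streaming submodular maximization under matroid constraints. In *ICALP*, LIPIcs 229, pp. 59:1–59:20, 2022.

Hajiaghayi, M., Mittal, D., and Monemizadeh, M. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

Lehmann, B., Lehmann, D., and Nisan, N. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 55(2):270–296, 2006.

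Ohsaka, N. and Yoshida, Y. Monotone k-submodular function maximization with size constraints. In *Neural Information Processing Systems (NeurIPS)*, pp. 694–702, 2015.

Spaeh, F., Ene, A., and Nguyen, H. L. Online and streaming algorithms for constrained k-submodular maximization. arXiv:2305.16013, 2023.

Ward, J. and Živný, S. Maximizing k-submodular functions and beyond. *ACM Transactions on Algorithms*, 12(4):1–26, 2016.
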